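\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\epsilon}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\supp}{\operatorname{supp}}

\title{Spectral Hypergraph Sparsifiers of Size Linear in $n$,\\ in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every graph on $n$ vertices has an $\eps$-spectral sparsifier with $O(n/\eps^2)$ edges, and one can be found in almost-linear time. For hypergraphs, the best size bound in the literature is $O(\eps^{-2}n\log n)$ [Liu and Zhang, 2026].

We give a fast algorithm that avoids the factor $\log n$. Fix any $\gamma>0$. Given a weighted hypergraph with $n$ vertices and $m$ hyperedges of size at most $r$, our randomized algorithm outputs with high probability an $\eps$-spectral sparsifier with $O(n\eps^{-2}\log^2(1/\eps))$ hyperedges, in time $\tO(mr)+O(rn^{1+\gamma})$. The hidden constants depend only on $\gamma$. The size is optimal for fixed $\eps$, and it improves on the previous bound whenever $\log(1/\eps)=o(\sqrt{\log n})$.

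Our main tool is a code that approximates the energies of the hyperedges and splits into connected words. The algorithm monitors the short words while it draws random signs, and a union bound handles the long ones.
\end{abstract}

\section{Introduction}

Many algorithms begin by replacing a dense input with a sparse proxy. This pays off when the proxy is small and cheap to compute. We study both requirements for spectral sparsifiers of hypergraphs, and first recall what is known for graphs.

\paragraph{Graphs.}
A weighted graph $G=(V,E,w)$ on $n$ vertices assigns to $x\in\RR^V$ the energy $Q_G(x)=\sum_{uv\in E}w_{uv}(x_u-x_v)^2$. Following Spielman and Teng~\cite{ST11}, a reweighted subgraph $\widetilde G$ is an \emph{$\eps$-spectral sparsifier} if
\begin{equation}\label{eq:def}
(1-\eps)Q_G(x)\le Q_{\widetilde G}(x)\le(1+\eps)Q_G(x)\qquad\text{for all }x\in\RR^V.
\end{equation}
Batson, Spielman and Srivastava~\cite{BSS12} proved that $O(n/\eps^2)$ edges suffice. Lee and Sun~\cite{LS18} reached this size in almost-linear time, through a tradeoff in which a factor $q$ in the size buys an overhead of $n^{O(1/q)}$ in the time.

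\paragraph{Hypergraphs.}
The energy in a weighted hypergraph is
\[
Q_G(x)=\sum_{e\in E}w_e\max_{u,v\in e}(x_u-x_v)^2,
\]
and Soma and Yoshida~\cite{SY19} defined sparsifiers by~\eqref{eq:def} again. Write $m=|E|$, $r=\max_e|e|$ and $\|G\|=\sum_e|e|\le mr$. The main theorem of Kapralov, Krauthgamer, Tardos and Yoshida~\cite{KKTY21a} gives $nr(\eps^{-1}\log n)^{O(1)}$ hyperedges in time $O(mr^2)+n^{O(1)}$. Both bounds have since been improved (Table~\ref{tab}), but every size bound obtained so far contains a factor $\log n$. Liu and Zhang~\cite{LZ26} ask whether the size $O(n/\eps^2)$ is attainable.

\subsection{Results}

We obtain a size linear in $n$, for all ranks and all weights, in time close to the input length.\footnote{The notation $\tO$ hides factors polylogarithmic in $m$ and $n$. Operations on real numbers, including rounding and logarithms, have unit cost.}

\begin{theorem}\label{thm:main}
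Fix $0<\gamma\le1$. There is a randomized algorithm that, given a weighted hypergraph $G$ and $0<\eps\le1/2$, outputs with probability $1-O(1/n)$ an $\eps$-spectral sparsifier of $G$ with
\[
O_\gamma\big(n\eps^{-2}\log^2(1/\eps)\big)
\]
hyperedges. It runs in time $\tO(\|G\|)+O_\gamma(\min\{\|G\|,nr\}\cdot n^\gamma)$.
\end{theorem}

For fixed $\eps$ this is $O(n)$ hyperedges, which is optimal since a tree must keep all its edges. Theorem~\ref{thm:main} follows from a tradeoff analogous to that of Lee and Sun.

\begin{theorem}\label{thm:tradeoff}
Given $G$, $1/n\le\eps\le1/2$ and $1\le q\le\log n$, a randomized algorithm outputs with probability $1-O(1/n)$ an $\eps$-spectral sparsifier with $O(qn\eps^{-2}\log^2(q/\eps))$ hyperedges, in time
\[
\tO(\|G\|)+\eps^{-6}\min\{\|G\|,nr\}\cdot n^{1/q}\,2^{O(\sqrt{\log n})}.
\]
\end{theorem}

\begin{table}[t]
\centering
\caption{Spectral sparsifiers of hypergraphs. In the last row, $\gamma>0$ is any constant.}\label{tab}
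\begin{tabular}{lll}
\toprule
size & stated running time & reference\\
\midrule
$nr(\eps^{-1}\log n)^{O(1)}$ & $O(mr^2)+n^{O(1)}$ & \cite{KKTY21a}\\
$O(n\eps^{-4}\log^3n)$ & $\tO(mr)+n^{O(1)}$ & \cite{KKTY21b}\\
$O(n\eps^{-2}\log n\log r)$ & $\tO(mr)$ & \cite{JLS23,Lee23}\\
$O(n\eps^{-2}\log n)$ & stated as existence & \cite{LZ26}\\
$O(n\eps^{-2}\log^2(1/\eps))$ & $\tO(mr)+O(rn^{1+\gamma})$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The first size bounds for hypergraphs were $\tO(n^3/\eps^2)$~\cite{SY19} and $\tO(nr^3/\eps^2)$~\cite{BST19}. For cuts alone, Chen, Khanna and Nagda~\cite{CKN20} obtained $O(\eps^{-2}n\log n)$. The closest works to ours are those of Lee~\cite{Lee23}, Jambulapati, Liu and Sidford~\cite{JLS23}, and Liu and Zhang~\cite{LZ26}. All three analyze independent sampling by chaining, and we use the algorithm of~\cite{JLS23} as a preprocessing step. Reis and Rothvoss obtained sparsifiers of linear size by repeated partial coloring, for graphs~\cite{RR20} and for $\ell_1$ norms~\cite{RR26}. Our outer loop has the same form.

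We also borrow the following ideas. Rounding a vector separately at each scale comes from~\cite{KKTY21a}. Keeping a bundle of spanners and sampling the rest is due to Koutis and Xu~\cite{KX16}, and was extended to hypergraphs in~\cite{OST23}. Our hierarchy of arcs is modeled on spanners and emulators~\cite{BS07,TZ06}. Bilu and Linial~\cite{BL06} reduced the analysis of a random signing to connected sets; see also~\cite{BST19}. Checking only a small family of likely bad events appears in~\cite{BL06,HSS11}. Freezing variables near a dangerous event is Beck's device~\cite{Bec91}, and we count connected words as in a cluster expansion~\cite{KP86}. A different graph decomposition that avoids logarithmic losses is developed in~\cite{AALO18,PSZZ26}.

\subsection{Discussion}

We do not reach the size $O(n/\eps^2)$. One factor $\log(1/\eps)$ comes from the addresses in our code and the other from chaining over scales. For $\eps\le2^{-\sqrt{\log n}}$, the size bound of~\cite{LZ26} is therefore at least as good as ours. We also do not know whether the factor $n^\gamma$ can be made polylogarithmic while the size stays linear.

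\section{Preliminaries}

Logarithms are to base two, $n$ is sufficiently large, and $n^{o(1)}$ always stands for $2^{O(\sqrt{\log n})}$. Hyperedges are sets of at least two vertices and have positive weights. We use one earlier result on sparsifiers.

\begin{theorem}[{\cite[Theorem 1]{JLS23}}]\label{thm:jls}
An $\eps$-spectral sparsifier with $O(n\eps^{-2}\log n\log r)$ hyperedges can be computed in time $\tO(\|G\|)$, with probability $1-n^{-C}$ for any prescribed constant $C$.
\end{theorem}

Until Section~\ref{sec:final} we assume that $m=dn$ with $d_0\le d\le n^3$, for a large constant $d_0$.

\subsection{Slopes and Charges}

Write $Q=Q_G$, and let $Q_x(e)$ be the term of $e$ in $Q(x)$. Define the \emph{scale}, \emph{length} and \emph{slope} of $e$ by
\[
\sigma(e)=\lceil\log_4w_e^{-1/2}\rceil,\qquad \ell_e=4^{\sigma(e)},\qquad N_e(x)=\max_{u,v\in e}|x_u-x_v|/\ell_e .
\]
Then $Q_x(e)=\omega_eN_e(x)^2$, where $\omega_e=w_e\ell_e^2\in[1,16)$. We often omit the argument $x$.

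A \emph{charge} is a function $\Psi=\sum_e\psi_eN_e^2$ with all $\psi_e\ge0$. Its \emph{mass} is $\sum_e\psi_e$ and its \emph{width} is $\max_e\psi_e$. A function $z$ of $x$ is \emph{$\kappa$-bounded} if $|z|\le\sum_f\alpha_fN_f$ for some $\alpha_f\ge0$ with $\sum_f\alpha_f\le\kappa$. By Cauchy--Schwarz, we then have
\begin{equation}\label{eq:cs}
z^2\le\kappa\sum_f\alpha_fN_f^2,\quad\text{which is a charge of mass at most }\kappa^2 .
\end{equation}

\subsection{Local Codes}

Let $\Delta_j=d^{C_02^j}$, where $C_0$ is a large constant.

\begin{definition}
A \emph{local code} for a set of \emph{served} hyperedges has levels $0,\dots,L$, with $L=O(\sqrt{\log n})$, and three components.
\begin{itemize}
\item \emph{Registers.} There are $O(n)$ registers, each at some level. A register is blank or holds one of countably many messages $\xi$, whose lengths satisfy $\sum_\xi2^{-|\xi|}\le1$. A register of level $j$ is \emph{read} by at most $\Delta_j$ served hyperedges, and each of these reads at most $\Delta_j$ registers of level $j$.
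\item \emph{Decoder.} A served hyperedge has a \emph{state} at each level, and its state at level $L+1$ is zero. Its state at level $j$ is a function of its state at level $j+1$ and of the level-$j$ registers it reads. This function is zero when that state is zero and those registers are blank. The \emph{output} is a function of the state at level $0$ and vanishes at the zero state.
\item \emph{Encoder.} Each $x\in\RR^V$ determines the contents of the registers. We denote the resulting output of $e$ by $\widehat N_e(x)$, and the set of hyperedges with nonzero state at level $j$ by $F_j(x)$.
\end{itemize}
We require that a decoding step of $e$ takes time $|e|n^{o(1)}$, and that the messages of length at most $b$ for a register can be listed in time $2^bn^{o(1)}$. The \emph{cost} of $x$ is
\[
\cost(x)=\sum_{j=0}^L\Bigg(\frac{|F_j(x)|}{\Delta_j^2}+\sum_{\substack{\rho\text{ of level }j\\ \text{not blank}}}\big(|\xi_\rho|+\log\Delta_j\big)\Bigg),
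\]
where $\xi_\rho$ is the message in register $\rho$.
\end{definition}

\section{Technical Overview}

One round of the algorithm finds $s\in\{-1,0,1\}^E$, with a constant fraction of entries equal to $-1$, such that $\sum_es_eQ_x(e)$ is small compared with $Q(x)$ for every $x$. It then multiplies each $w_e$ by $1+s_e$. Independent signs fail when $d$ is constant, because some small part of the hypergraph may well receive an unlucky pattern. We show that there is a searchable family of such local obstructions, and that avoiding them is enough.

\paragraph{Coding the energy.}
In Section~\ref{sec:code} we spend $O(n)$ hyperedges on a structure from which the slopes of all the others can be recovered approximately. It resembles a spanner in which a level-$j$ arc has stretch $2^{O(j)}$ and there are only $n2^{O(j)-j^2}$ such arcs. High levels are thus sparse enough to pay for both their stretch and their long addresses. A large hyperedge depends on too many vertices for each to have its own address, so we group such vertices into blocks that share one. A vertex may join many blocks as the weights decrease. To avoid paying for it each time, we usually describe it by its small offset from a nearby vertex, its mate.

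\paragraph{Words.}
In Section~\ref{sec:words} we split the encoding of $x$ into connected words, which affect disjoint sets of hyperedges. Only $2^{b}$ words of price at most $b$ affect any given hyperedge. This replaces a union bound over all of $V$ by one over a neighborhood, and it is the step that removes $\log n$.

\paragraph{Drawing the signs.}
In Section~\ref{sec:general} we build many codes, so that on average they rely only lightly on each hyperedge. We list their words of price $O(q^{-1}\log n)$ and draw the signs one at a time, setting $s_e=0$ near words whose signed sum has grown too large. The signed sums remain martingales, so with high probability no unlisted word causes trouble.

\section{A Local Code for the Energy}\label{sec:code}

This section is devoted to the following statement.

\begin{theorem}\label{thm:code}
Given $E'\subseteq E$, one can construct in time $\|G\|n^{o(1)}$ a local code that serves all but $O(n)$ hyperedges of $E'$, together with a charge $\Psi$ supported on $E'$ of mass $O(n)$ and width $dn^{o(1)}$, such that for every $x$:
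\begin{enumerate}
\item[(a)] each served $e$ has $|\widehat N_e(x)-N_e(x)|\le126$, and $\widehat N_e(x)=0$ if $N_e(x)<1$;
\item[(b)] $\sum_{t\in\mathbb Z}4^{-t}\cost(2^tx)\le O(\log d)\,\Psi(x)$.
\end{enumerate}
\end{theorem}

\subsection{Construction}

Only hyperedges of $E'$ are considered. Some are \emph{spent}: each of these creates one block or one arc and takes no further part. The rest are served. Set
\[
T_j=2^{j^2},\qquad J=\lceil\log\log n\rceil,\qquad B_j=2T_{j+1}/T_j=4^{j+1},\qquad R_j=48\cdot30^j .
\]
Let $\delta_j=dT_{j+1}^2$ for $j<J$, and $\delta_j=\infty$ for $j\ge J$.

\paragraph{Blocks.}
Initially every vertex has \emph{class} $0$. Go through the scales in increasing order. Within a scale, for $i=J,J-1,\dots,1$, go through its unspent hyperedges. If $e$ has at least $T_i$ vertices of class less than $i$, choose $T_i$ of them to form a \emph{block} $g$ of class $i(g)=i$, raise their class to $i$, and spend $e$. Call $e$ the \emph{owner} of $g$, put $\ell_g=\ell_e$ and $N_g=N_e$, and choose any vertex of $g$ as its \emph{center}.

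A \emph{membership} is a pair $\mu=(v,g)$ with $v\in g$. It inherits the class and scale of $g$. A vertex has at most one membership of each class and at most one of each scale, so there are at most $n/T_i$ blocks of class $i$. When we speak of the class or membership of a vertex \emph{in} an unspent hyperedge $e$, we mean its latest one at the end of scale $\sigma(e)$. Thus
\begin{equation}\label{eq:few}
\text{an unspent hyperedge has fewer than $T_{i+1}$ vertices of class at most $i$}\qquad(0\le i<J).
\end{equation}

\paragraph{Clusters and mates.}
Singletons are \emph{clusters} of height $0$, born at scale $-\infty$. Whenever a block $g$ of class $i$ is formed at scale $\sigma$, do the following for $k=0,\dots,i-1$. Take the clusters of height $k$ that meet $g$ and are not yet in a cluster of height $k+1$. Merge them in pairs, with possibly one left on its own, into clusters of height $k+1$ born at $\sigma$. Afterwards each vertex of $g$ has clusters of all heights up to $i$. A cluster of height $k$ has at most $2^k$ vertices. It has a spanning tree in which each edge lies inside a block formed no later than the cluster's birth.

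Next consider the memberships $\mu=(v,g)$ in turn. Let $K$ be the highest cluster containing $v$ whose height $k$ satisfies $k\le i$ and $\operatorname{birth}(K)\le\sigma-k$. A cluster may have a \emph{representative}, which is a membership; initially it has none.
\begin{itemize}
\item If $K$ has a representative $(u,g')$ of class at least $i$, this is the \emph{mate} of $\mu$, and $\mu$ is \emph{indirect}. Put $z_\mu=(x_v-x_u)/\ell_g$ and $\kappa_\mu=2^k4^{\operatorname{birth}(K)-\sigma}\le1$.
\item Otherwise $\mu$ is \emph{direct} and becomes the new representative of $K$. Put $z_\mu=(x_v-x_u)/\ell_g$, where $u$ is the center of $g$, and $\kappa_\mu=1$.
\end{itemize}
If $k=0$ then $\mu$ is direct, since earlier memberships of $v$ have smaller class. Mates are always direct. In both cases $z_\mu$ is $\kappa_\mu$-bounded, by the spanning tree of $K$ or by the owner of $g$.

\paragraph{Terminals and anchors.}
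A membership of class $i$ is \emph{frequent} if it occurs in more than $\delta_i$ unspent hyperedges. Let $e$ be unspent, and let $v$ have class $i$ in $e$. If $i=0$ or its membership is frequent, then $v$ is its own \emph{terminal}, of level $i$. Otherwise its terminals are the center of its block and, if it has a mate, the center of the mate's block. The level of such a center is the class of its block.

Pick $v_e\in e$ that has a terminal of the highest level, and let the \emph{anchor} $o_e$ be that terminal. There is one exception. If more than $dT_J$ hyperedges pick the same membership, they use $o_e=v_e$ instead, and this anchor has level $J$. Define
\[
M_e=\max_{v\in e}|x_v-x_{o_e}|/\ell_e .
\]

A \emph{segment} $\pi$ is a pair of vertices $(u,u')$ with a length $\ell_\pi$, and its slope is $z_\pi=(x_u-x_{u'})/\ell_\pi$. Each non-frequent membership $(v,g)$ has a \emph{shared} segment of length $\ell_g$ from $v$ to each of its terminals. Each $v\in e$ has a \emph{private} segment of length $\ell_e$ to $o_e$. Segments with different origins are distinct objects. A shared segment of $\mu=(v,g)$ has slope at most $N_g$ or $|z_\mu|+N_{g'}$ in absolute value, where $g'$ is the mate's block. So it is $2$-bounded, while $M_e$ and the slopes of private segments are $3$-bounded.

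For each $v\in e$ and each terminal $u$ of $v$, the hyperedge $e$ issues a \emph{request} $(u,o_e)$ at the level of $u$. The request carries the \emph{walk} $u,v,o_e$, made of at most two segments.

\paragraph{Arcs.}
We process the levels $j=0,1,\dots$ until no requests remain. The requests of level $j$ are those issued at level $j$ or lifted from level $j-1$, for hyperedges still unspent. Let $X_j$ be the set of their endpoints. Level $j$ builds its own arcs, parents $p(\cdot)$ and claims.

A vertex that is an endpoint of more than $\delta_j$ requests of level $j$ is \emph{busy}. It is its own parent and claims itself. Go through the requests $(u,u')$ in increasing order of the scale of their hyperedge, skipping those whose hyperedge has been spent, and apply the first rule that fits.
\begin{enumerate}
\item If $u=u'$ or an arc joins them, the request is \emph{settled}.
\item If both have parents, the request is \emph{lifted} to the request $(p(u),p(u'))$ of level $j+1$. Its walk is extended at each end by the walks of the at most two arcs that lead to the parent.
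\item Otherwise, say $u$ has no parent. Create an arc $u\to u'$, give it the walk of the request, and spend the hyperedge. If $u$ now has $B_j$ outgoing arcs, it gets a parent as follows. If some out-neighbor $v$ is claimed by a vertex $v'$, set $p(u)=v'$, reached through $u\to v$ and, when $v'\ne v$, the arc $v'\to v$. If none is claimed, $u$ claims them all and $p(u)=u$.
\end{enumerate}
By induction, a walk at level $j$ has at most $2\cdot5^j$ segments. By the order of processing, the arcs used by a request of $e$ contain only segments of length at most $\ell_e$. Let $L\ge J$ be the last level needed, and let $\Pi_j$ be the set of segments in the walks of level-$j$ arcs.

\paragraph{Encoder.}
Write $[z]$ for $z$ rounded toward zero. Level $j$ has two kinds of registers.
\begin{itemize}
\item Each $\pi\in\Pi_j$ has a register holding $y=[R_jz_\pi]$. It is blank if $y=0$, and otherwise the message has length $\log(4y^2)$.
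\item Each block $g$ of class $j$ has a register, which is blank if $N_g<1$. Otherwise it holds the integers $y_\mu=[z_\mu]$ for all memberships $\mu$ in $g$. This message has length $\sum_\mu\log(1/\nu_\mu(y_\mu))$, where $\nu_\mu(0)=1-\kappa_\mu/2$ and $\nu_\mu(y)=\kappa_\mu/(8y^2)$ for $y\ne0$.
\end{itemize}
The condition on lengths holds because $\sum_{y\neq0}y^{-2}<4$.

A served hyperedge reads the level-$j$ registers of the segments in the arcs that settle or lift its level-$j$ requests. It also reads the blocks of its non-frequent memberships and of their mates.

\paragraph{Decoder.}
Fix a served $e$. The \emph{value} of a request $(u,u')$ is $(x_u-x_{u'})/\ell_e$. The value of a vertex $v$, or of a membership of $v$, is $(x_v-x_{o_e})/\ell_e$. To \emph{clean} an estimate at $\eta$ is to replace it by $0$ if its absolute value is at most $2\eta$. If the error was at most $\eta$ before cleaning, then it is at most $3\eta$ afterwards, and the result is nonzero only if the true value exceeds $\eta$ in absolute value. At level $j$ the decoder takes three steps.
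\begin{enumerate}
\item The value of a level-$j$ request is that of its lift (zero if it is settled) plus a signed sum of at most $8\cdot5^j$ terms $(\ell_\pi/\ell_e)z_\pi$ with $\pi\in\Pi_j$. Substitute the estimate for the lift, replace each $z_\pi$ by $[R_jz_\pi]/R_j$, and clean at $6^{-j}/3$.
\item For a vertex of class $j$ that is its own terminal, take the estimate of its request. Now let $\mu=(v,g)$ be a direct membership of class $j$ that is a non-frequent membership in $e$ or the mate of one. Take the estimate of the request for the center of $g$, and add $(\ell_g/\ell_e)y_\mu$ unless $g$ is blank. In both cases clean at $2$.
\item Let $\mu=(v,g)$ be an indirect non-frequent membership of class $j$ in $e$. If $g$ is blank, take the estimate for its center. Otherwise take the estimate for the mate plus $(\ell_g/\ell_e)y_\mu$. Clean at $7$.
\end{enumerate}
The state at level $j$ is the vector of estimates for the level-$j$ requests, for the vertices of $e$ of class at least $j$, and for those mates of class at least $j$ that are needed by vertices of class less than $j$. The output is the largest minus the smallest estimate of a vertex of $e$, cleaned at $42$. A zero state and blank registers clearly produce a zero state.

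\subsection{Correctness}

Define the \emph{magnitude} $h_\rho$ of a register to be $|z_\pi|$ for a segment, and $\max\{N_g,\max_{\mu\in g}|z_\mu|\}$ for a block. Let $h_{e,j}$ be the largest magnitude among the registers of level at most $j$ that $e$ reads, or zero if there are none. Put
\begin{equation}\label{eq:psi}
\Psi_0=\frac1d\sum_{e\text{ served}}M_e^2+\sum_j\sum_{\pi\in\Pi_j}2^jR_j^2z_\pi^2+\sum_g\Bigg(\Big(2^{i(g)}+\sum_{\mu\in g}\kappa_\mu\Big)N_g^2+\sum_{\mu\in g}\frac{z_\mu^2}{\kappa_\mu}\Bigg).
\end{equation}
We need five claims, which are proved in the next subsection.

\begin{claim}\label{cl:kappa}
$\sum_\mu\kappa_\mu=O(n)$.
\end{claim}

\begin{claim}\label{cl:size}
$L=O(\sqrt{\log n})$, only $O(n)$ hyperedges are spent, and $|\Pi_j|=O(20^jn/T_j)$.
\end{claim}

\begin{claim}\label{cl:degree}
A register of level $j$ has at most $\Delta_j$ readers, and a served hyperedge reads at most $\Delta_j$ registers of level $j$.
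\end{claim}

\begin{claim}\label{cl:state}
Theorem~\ref{thm:code}(a) holds. Moreover, $e\in F_j(x)$ implies $M_e+4\cdot5^jh_{e,j}\ge6^{-j}/3$.
\end{claim}

\begin{claim}\label{cl:charge}
Applying~\eqref{eq:cs} to each term of~\eqref{eq:psi} gives a charge $\Psi\ge\Psi_0$, supported on $E'$, of mass $O(n)$ and width $dn^{o(1)}$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:code}]
There are $O(\|G\|)$ requests per level, and blocks, clusters and walks all have size $n^{o(1)}$. So the construction takes time $\|G\|n^{o(1)}$, and a decoding step takes time $|e|n^{o(1)}$. The short messages of a block are listed one coordinate at a time, as there are at most $2^b$ prefixes of length at most $b$ at each depth. By the claims, only (b) remains.

We use the geometric sum~\eqref{eq:geo} from the appendix and $\log\Delta_j=C_02^j\log d$. The register of $\pi\in\Pi_j$ is not blank for $2^tx$ exactly when $2^tR_j|z_\pi|\ge1$. Hence it contributes $O(2^jR_j^2z_\pi^2\log d)$ to the sum in (b).

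The register of a block $g$ is not blank exactly when $2^tN_g\ge1$. Since $\log(1/\nu_\mu(0))\le\kappa_\mu$, its message then has length at most
\[
\sum_{\mu\in g}\kappa_\mu+\sum_{\mu\in g:\ 2^t|z_\mu|\ge1}\log\big(8\cdot4^tz_\mu^2/\kappa_\mu\big).
\]
As $\log(1/\kappa)\le1/\kappa$, it contributes $O(\log d)$ times the term of $g$ in~\eqref{eq:psi}.

Finally, $\sum_eM_e^2\le d\Psi_0$ and $\sum_eh_{e,j}^2\le\Delta_j\sum_\rho h_\rho^2\le\Delta_j\Psi_0$. Claim~\ref{cl:state} and~\eqref{eq:geo} give
\[
\sum_t4^{-t}|F_j(2^tx)|\le O(900^j)\sum_e\big(M_e^2+h_{e,j}^2\big)=O(900^j\Delta_j)\,\Psi_0 .
\]
Dividing by $\Delta_j^2$ and summing over $j$ leaves $O(\Psi_0)$.
\end{proof}

\subsection{Proofs of the Claims}

\begin{proof}[Proof of Claim~\ref{cl:kappa}]
Let $n_k$ count the clusters of height $k$. Each block leaves at most one cluster unpaired at each height, so $n_{k+1}\le n_k/2+\sum_{i>k}n/T_i$. Therefore $n_k=O(n2^{-k})$.

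Fix a cluster $K$ of height $k$. Its successive representatives have strictly increasing classes, all at least $k$. They also have distinct scales, because classes are processed in decreasing order within a scale. Consider a representative of class greater than $k$, created at scale $\sigma$. The cluster $K^+\supseteq K$ of height $k+1$ existed at that moment and was not chosen. So
\[
\operatorname{birth}(K^+)\le\sigma\le\operatorname{birth}(K^+)+k .
\]
Hence $K$ has at most $k+2$ representatives in total, and the number of direct memberships is at most $\sum_k(k+2)n_k=O(n)$.

Now fix a vertex $v$ and a height $k\ge1$. The indirect memberships of $v$ that use its cluster $K$ of height $k$ have distinct scales, all at least $\operatorname{birth}(K)+k$. Their values $\kappa_\mu$ sum to at most $\frac43\,2^{-k}$. Summing over $k$ and $v$ gives $O(n)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:size}]
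By~\eqref{eq:few}, there are at most $mT_{i+1}/\delta_i=n/T_{i+1}$ frequent memberships of class $i<J$, and there are none of class $J$. There are at most $n/T_J$ exceptional anchors. Counting the centers too, $O(n/T_j)$ vertices are terminals or anchors of level at least $j$. A request issued at level $j$ has both endpoints among them.

For $j<J$, a hyperedge has fewer than $2T_{j+1}$ requests of level $j$, again by~\eqref{eq:few}. So at most $4mT_{j+1}/\delta_j=4n/T_{j+1}$ vertices are busy, and none is busy when $j\ge J$. Every other vertex in the image of $p$ claims $B_j$ previously unclaimed vertices of $X_j$. Thus
\[
|X_{j+1}|\le|X_j|/B_j+O(n/T_{j+1}),
\]
and induction gives $|X_j|=O(n/T_j)$. In particular $X_j$ is empty for some $j=O(\sqrt{\log n})$. Level $j$ has at most $B_j|X_j|=O(4^jn/T_j)$ arcs, which bounds $|\Pi_j|$. The total number of arcs and blocks is $O(n)$.
\end{proof}

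\begin{proof}[Proof of Claim~\ref{cl:degree}]
For $j\ge J$ we have $\Delta_j\ge n^{C_0}$, which exceeds both $m$ and the number of registers. Let $j<J$. A hyperedge reads at most $2T_{j+1}(8\cdot5^j+1)$ registers of level $j$.

A direct membership of class $j$ represents a single cluster, of at most $2^j$ vertices. It is therefore the mate of at most $j2^j$ memberships, all of class at most $j$. So a block of class $j$ has at most $T_j(1+j2^j)\delta_j$ readers.

We next bound the number of requests that use a level-$j$ arc $u\to v$. The vertex $u$ is not busy, so at most $\delta_j$ requests have it as an endpoint. Any other request that uses the arc has an endpoint with an arc to $v$, where $v$ is claimed by $u$. Neither $v$ nor that endpoint is busy, so there are at most $\delta_j^2$ such requests. Altogether at most $2\delta_j^2$ requests use the arc.

Let $\lambda_j$ be the largest number of level-$j$ requests whose walks contain one segment. At most $\delta_j$ of them are newly issued. A lifted request gets the segment from its old walk or from one of at most $\lambda_{j-1}$ arcs. Hence $\lambda_0\le\delta_0$ and $\lambda_j\le\delta_j+3\delta_{j-1}^2\lambda_{j-1}$. A register in $\Pi_j$ has at most $2\delta_j^2\lambda_j$ readers.

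Each of these bounds has logarithm $O((j+1)\log d+(j+1)^3)=O(2^j\log d)$, so it is at most $\Delta_j$ when $C_0$ is large.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:state}]
By downward induction, level-$j$ requests are estimated with error at most $6^{-j}$. Indeed, the error before cleaning is at most $6^{-j-1}+8\cdot5^j/R_j=6^{-j}/3$.

If a block $g$ read by $e$ is blank, its vertices have values within $1$ of that of its center. If it is not blank, rounding $z_\mu$ adds an error of at most $\ell_g/\ell_e\le1$. So the error in Step~2 is at most $2$ before cleaning and $6$ afterwards. In Step~3 it is at most $7$ before and $21$ afterwards. For the output it is at most $42$ before and $126$ afterwards, and a nonzero output implies $N_e>42$. This proves (a).

A nonzero entry of the level-$j$ state has true value at least $6^{-j}/3$ in absolute value. It remains to bound these values from above. A vertex of $e$ has value at most $M_e$. A mate stored for a membership $\mu$ of class less than $j$ has value at most $M_e+|z_\mu|\le M_e+h_{e,j}$. The value of a level-$j$ request is at most the sum of the absolute slopes along its walk. Its original private segment contributes at most $M_e$. Its original shared segment, if any, contributes at most $2h_{e,j}$, since the request was issued at a level at most $j$. The other segments have registers that $e$ reads at lower levels. The sum is at most $M_e+4\cdot5^jh_{e,j}$.
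\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:charge}]
The first sum in~\eqref{eq:psi} gives mass at most $9m/d=9n$. The second gives $\sum_j2^{O(j)}n/T_j=O(n)$ by Claim~\ref{cl:size}. The third gives at most $\sum_i2^in/T_i+2\sum_\mu\kappa_\mu=O(n)$ by Claim~\ref{cl:kappa}.

For the width, fix a hyperedge $f$. Say that $f$ \emph{supports} $\mu=(v,g)$ if $N_f$ occurs in our bound for $z_\mu$ or for a shared segment of $\mu$. In that case $f$ owns a block, and $v$ lies in a common cluster with a vertex of that block. Clusters form a laminar family of sets of size at most $2^J$, so $f$ supports at most $A=J2^JT_J=n^{o(1)}$ memberships.

The slope $N_f$ occurs in the bound for $M_e$, or for a private segment of $e$, only if $e=f$ or if $e$ took its anchor, without the exception, from a membership that $f$ supports. There are at most $1+dT_JA$ such $e$. Each $e$ contributes at most one private segment to $\bigcup_j\Pi_j$, namely that of the request on which it was spent. So $N_f^2$ arises from $dn^{o(1)}$ terms of~\eqref{eq:psi}, each time with coefficient $n^{o(1)}$.
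\end{proof}

\section{Decomposition into Words}\label{sec:words}

We now split the difference between two consecutive precisions into connected parts. For a local code, define $a(x)\in\RR^E$ by
\[
a(x)_e=\begin{cases}\omega_e\big(\widehat N_e(x)^2-4\widehat N_e(x/2)^2\big)&\text{if $e$ is served and $\widehat N_e(x)\le\sqrt d$,}\\0&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:words}
Every local code has a countable family of \emph{words} $Y$, each with a price $c(Y)\ge1$ and a nonzero vector $a_Y\in\RR^E$, such that:
\begin{enumerate}
\item[(a)] $\sum_{Y:\,a_Y(e)\ne0}2^{-c(Y)}\le1/d$ for every $e$;
\item[(b)] every $a(x)$ is a finite sum of vectors $a_Y$ with disjoint supports and total price $O(\cost(x)+\cost(x/2))$;
\item[(c)] the words of price at most $b$, with their vectors, can be listed in time $\|G\|2^{O(b)}n^{o(1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run two copies of the code side by side, for $x$ and for $x/2$. A state is now a pair of states, and $a(x)_e$ is a function of the level-$0$ state of $e$ that vanishes at zero. Ignore registers without readers, and put $D_j=\Delta_j^4=\Delta_{j+1}^2$.

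We define $j$-words for $j=L,\dots,0$; there are no $(L+1)$-words. A \emph{piece} of level $j$ is one of the following:
\begin{itemize}
\item a $(j+1)$-word with nonempty support, with its price;
\item a level-$j$ register together with a message $\xi$. Its support is the set of readers and its price is $|\xi|+\log D_j$.
\end{itemize}
A \emph{$j$-word} $Y$ is a finite nonempty set of pieces that is connected under intersection of supports, in which the registers are distinct and the $(j+1)$-words have disjoint supports. Its \emph{range} is the union of the supports of its pieces. It gives each $e$ a level-$j$ state: apply the decoder to the state of $e$ in the $(j+1)$-word of $Y$ whose support contains $e$ (zero if there is none), treating all registers outside $Y$ as blank. The \emph{support} of $Y$ is the set of $e$ for which this state is nonzero, and it lies inside the range. The price is
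\[
c(Y)=\sum_{P\in Y}\Big(c(P)+\log(2D_j)+\frac{2|\supp P|}{D_j}\Big).
\]
The states of a $0$-word $Y$ determine a vector $a_Y$. The words of the lemma are the $0$-words with $a_Y\ne0$.

\emph{(a)} We show by downward induction on $j$ that, for every $e$,
\begin{equation}\label{eq:intensity}
\sum_{j\text{-words }Y:\ e\in\operatorname{range}(Y)}2^{-c(Y)}\le\frac1{D_j}.
\end{equation}
The induction hypothesis and the condition on message lengths give $\sum_{P:\,e\in\supp P}2^{-c(P)}\le2$ for the pieces of level $j$. Let $Z_k$ be the maximum over $e$ of the sum in~\eqref{eq:intensity}, restricted to words with at most $k$ pieces. Then $Z_0=0$.

Take a word with at most $k+1$ pieces whose range contains $e$, and remove a piece $P$ whose support contains $e$. The remaining components are $j$-words with at most $k$ pieces. Their ranges are disjoint and each meets $\supp P$, so they can be assigned distinct elements of $\supp P$. Prices add over pieces, so
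\[
Z_{k+1}\le\max_e\sum_{P:\,e\in\supp P}\frac{2^{-c(P)}}{2D_j}\Big(2^{-2/D_j}(1+Z_k)\Big)^{|\supp P|}.
\]
Since $1+1/D_j\le2^{2/D_j}$, the bound $Z_k\le1/D_j$ implies $Z_{k+1}\le1/D_j$. This proves~\eqref{eq:intensity}, and $D_0\ge d$ gives (a).

\emph{(b)} Suppose the true states at level $j+1$ are given by $(j+1)$-words with disjoint supports. Take those with nonempty support, add the level-$j$ registers that are not blank, and form the connected components. All the pieces that affect a given $e$ lie in one component. So the components are $j$-words with disjoint supports that give the true states at level $j$. At level $0$ this decomposes $a(x)$.

Let $k_j$ count the level-$j$ registers that are not blank, and let $F_j=F_j(x)\cup F_j(x/2)$. Level $j$ uses at most $k_j+\dots+k_L$ pieces. The total price is therefore at most the total length of the messages plus
\[
\sum_j\Big(k_j\log D_j+(k_j+\dots+k_L)\log(2D_j)+\frac{2k_j\Delta_j+2|F_{j+1}|}{D_j}\Big).
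\]
As $\sum_{j\le i}\log(2D_j)=O(\log\Delta_i)$, this is $O(\cost(x)+\cost(x/2))$.

\emph{(c)} Work down from level $L$. A $j$-word of price at most $b$ has at most $b$ pieces. Each has price at most $b$ and support of size at most $bD_j\le b2^b$. By~\eqref{eq:intensity}, a hyperedge lies in the ranges of at most $2^b$ such words, and in the supports of at most $2^{b+1}$ such pieces. A word with several pieces arises from a cheaper word by adding a piece that meets its range. Starting from single pieces and discarding duplicates, we thus find all the words with at most $m2^{2b+1}$ attempted extensions per level. Each attempt takes time $2^{O(b)}n^{o(1)}$. Computing the states takes time $2^b|e|n^{o(1)}$ for each $e$.
\end{proof}

\section{Sparsifying General Hypergraphs}\label{sec:general}

We first analyze a single round, and then iterate it.

\begin{lemma}\label{lem:round}
For $1\le q\le\log n$, one can compute in time $d^2\|G\|n^{1/q}n^{o(1)}$ a random $s\in\{-1,0,1\}^E$ such that:
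\begin{enumerate}
\item[(a)] with probability at least $1/7$, at least $m/8$ entries of $s$ equal $-1$;
\item[(b)] with probability at least $1-n^{-3}$, every $x\in\RR^V$ satisfies
\[
\Big|\sum_es_eQ_x(e)\Big|\le O\Big(\sqrt{q/d}\,\log d\Big)\,Q(x).
\]
\end{enumerate}
\end{lemma}

\subsection{Construction}

Let $C_1n$ and $W=dn^{o(1)}$ be the bounds on mass and width in Theorem~\ref{thm:code}, with $W\ge C_1$. Put $\tau=\lfloor dW/(4C_1)\rfloor$. For $k=1,\dots,\tau$, apply that theorem to the set $E_k$ of hyperedges whose coefficient in $\Psi_1+\dots+\Psi_{k-1}$ is less than $W$. This gives the $k$-th code and its charge $\Psi_k$.

The total mass is at most $\tau C_1n$, so at most $m/4$ hyperedges lie outside $E_\tau$. No coefficient ever exceeds $2W$, so
\begin{equation}\label{eq:avg}
\frac1\tau\sum_k\Psi_k(x)\le\frac{2W}\tau\,Q(x)=O(Q(x)/d).
\end{equation}

Let $b=(\log n)/(C_2q)$, where the constant $C_2$ makes the factor $2^{O(b)}$ in Lemma~\ref{lem:words}(c) at most $O(n^{1/q})$. For each code, list its words of price at most $b$. Give every word, listed or not, the threshold
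\[
\theta_Y=\|a_Y\|_2\sqrt{2\beta c(Y)},\qquad\text{where }\beta=3+14C_2q .
\]
Choose the entries $s_e$ one at a time. A word \emph{alarms} the first time that $\sum s_ea_Y(e)$, summed over the entries chosen so far, reaches $\theta_Y$ in absolute value. When the turn of $e$ comes, call a code \emph{bad for $e$} if it does not serve $e$, or if one of its listed words with $a_Y(e)\ne0$ has already alarmed. If more than $\tau/\sqrt d$ codes are bad for $e$, set $s_e=0$. Otherwise let $s_e$ be a uniformly random sign.

There are $\tau=d^2n^{o(1)}$ codes, and $e$ is affected by at most $2^b$ listed words of each. This gives the running time in Lemma~\ref{lem:round}.

\subsection{Correctness}

The vectors $a(2^tx)$ nearly telescope to the energy.

\begin{claim}\label{cl:chain}
For a hyperedge $e$ served by a code, put $\phi_t(e)=4^{-t}a(2^tx)_e$. Then
\[
\Big|Q_x(e)-\sum_t\phi_t(e)\Big|=O\Big(\frac{Q_x(e)}{\sqrt d}\Big),\quad
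\sum_t|\phi_t(e)|=O(Q_x(e)),\quad
\sum_t4^t\phi_t(e)^2=O(Q_x(e)\log d).
\]
\end{claim}

\begin{proof}
Let $N=N_e(x)$ and $A_t=4^{-t}\omega_e\widehat N_e(2^tx)^2$. By Theorem~\ref{thm:code}(a), we have $A_t=0$ when $2^tN<1$, and $|A_t-Q_x(e)|=O(2^{-t}N)$ for all $t$. So the differences $A_t-A_{t-1}$ sum to $Q_x(e)$. They vanish when $2^tN<1$ and are $O(2^{-t}N)$ otherwise.

The number $\phi_t(e)$ equals $A_t-A_{t-1}$ when $\widehat N_e(2^tx)\le\sqrt d$, and is zero otherwise. The omitted differences have $2^tN\ge\sqrt d/2$, so they total $O(N^2/\sqrt d)$. The nonzero $\phi_t(e)$ have $1\le2^tN\le2\sqrt d$, which allows $O(\log d)$ values of $t$. All three bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The partial sums of a word form a martingale with increments bounded by $|a_Y(e)|$. By Theorem~\ref{thm:azuma}, the word alarms with probability at most
\begin{equation}\label{eq:alarm}
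2\exp(-\beta c(Y))\le2^{-\beta c(Y)}.
\end{equation}

\emph{(a)} Each code fails to serve only $O(n)$ hyperedges of $E_\tau$. By~\eqref{eq:alarm} and Lemma~\ref{lem:words}(a), the probability that one of its words affecting a given $e$ alarms is at most $1/d$. By Markov's inequality, the expected number of zero entries is at most
\[
m/4+\sqrt d\,\big(O(n)+m/d\big)\le m/2 .
\]
So the expected number of entries equal to $-1$ is at least $m/4$. This number never exceeds $m$, and (a) follows.

\emph{(b)} By~\eqref{eq:alarm} and Lemma~\ref{lem:words}(a), the probability that any unlisted word alarms is at most $\tau m2^{-(\beta-1)b}\le n^{11}n^{-14}$. Assume that none does, and let $x$ be arbitrary.

Let $H_k$ be the set of $e$ with $s_e\ne0$ for which code $k$ is bad. A partial sum is at most $\theta_Y+\|a_Y\|_\infty\le2\theta_Y$ at the moment of the alarm, and afterwards it changes only on $H_k$. Hence every word of code $k$ satisfies
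\[
|\langle s,a_Y\rangle|\le2\theta_Y+\sum_{e\in H_k}|a_Y(e)| .
\]
Let $\mathcal Y_t$ be the decomposition of $a(2^tx)$ given by Lemma~\ref{lem:words}(b) for this code. Its words have disjoint supports, and every unserved hyperedge with $s_e\neq0$ lies in $H_k$. The first two bounds of Claim~\ref{cl:chain} therefore give
\begin{equation}\label{eq:one}
\Big|\sum_es_eQ_x(e)\Big|\le2\sum_t4^{-t}\sum_{Y\in\mathcal Y_t}\theta_Y+O\Big(\frac{Q(x)}{\sqrt d}+\sum_{e\in H_k}Q_x(e)\Big).
\end{equation}
By Cauchy--Schwarz, the third bound of Claim~\ref{cl:chain} and Theorem~\ref{thm:code}(b),
\begin{align*}
\sum_t4^{-t}\sum_{Y\in\mathcal Y_t}\theta_Y
&\le\sqrt{2\beta}\,\Big(\sum_t4^{-t}\|a(2^tx)\|_2^2\Big)^{1/2}\Big(\sum_t4^{-t}\sum_{Y\in\mathcal Y_t}c(Y)\Big)^{1/2}\\
&=O(\sqrt q\,\log d)\sqrt{Q(x)\Psi_k(x)} .
\end{align*}
Now average~\eqref{eq:one} over $k$. Each $e$ lies in at most $\tau/\sqrt d$ of the sets $H_k$, so the last term averages to $O(Q(x)/\sqrt d)$. By concavity and~\eqref{eq:avg}, the average of $\sqrt{\Psi_k(x)}$ is $O(\sqrt{Q(x)/d})$. This proves (b).
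\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:tradeoff}}\label{sec:final}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Apply Theorem~\ref{thm:jls} with accuracy $\eps/6$. The result has $dn$ hyperedges, where $d=O(\eps^{-2}\log^2n)\le n^3$. Put $d^*=C_3q\eps^{-2}\log^2(q/\eps)$ for a large constant $C_3$.

While the current value of $d$ exceeds $d^*$, perform a round as follows. Run Lemma~\ref{lem:round} until at least $m/8$ entries equal $-1$, giving up after $O(\log n)$ attempts. Then replace each $w_e$ by $(1+s_e)w_e$ and delete the hyperedges of weight zero. There are $O(\log n)$ rounds. With probability $1-O(1/n)$, the preprocessing succeeds, no round gives up, and every attempt satisfies Lemma~\ref{lem:round}(b).

Each round multiplies $d$ by at most $7/8$. So the relative errors of the rounds sum to $O(\sqrt{q/d^*}\log d^*)$, which is at most $\eps/6$ when $C_3$ is large. Including the preprocessing, the relative errors sum to at most $\eps/3$, and the final energy is within a factor $1\pm\eps$ of the original one. At most $d^*n$ hyperedges remain.

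In every round, the total size of the hyperedges is at most $\min\{\|G\|,dnr\}$. Substituting this and $d=O(\eps^{-2}\log^2n)$ into Lemma~\ref{lem:round} gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps<n^{-\gamma/12}$, then $\log n\log r=O_\gamma(\log^2(1/\eps))$ and Theorem~\ref{thm:jls} suffices. Otherwise apply Theorem~\ref{thm:tradeoff} with $q=4/\gamma$, noting that $\eps^{-6}n^{1/q}n^{o(1)}=O_\gamma(n^\gamma)$.
\end{proof}

\appendix
\section{Technical Lemmas}

We use the standard maximal form of the Azuma--Hoeffding inequality.

\begin{theorem}\label{thm:azuma}
Let $0=S_0,S_1,\dots,S_m$ be a martingale with $|S_i-S_{i-1}|\le\alpha_i$, where the $\alpha_i$ are constants, not all zero. For every $\theta>0$,
\[
\mathbb P\Big[\max_i|S_i|\ge\theta\Big]\le2\exp\Big(-\frac{\theta^2}{2\sum_i\alpha_i^2}\Big).
\]
\end{theorem}

We also use that, for every $h\ge0$,
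\begin{equation}\label{eq:geo}
\sum_{t\in\mathbb Z:\ 2^th\ge1}4^{-t}\big(1+\log(2^th)\big)=O(h^2).
\end{equation}
The sum is empty if $h=0$. Otherwise, if $t_0$ is its first index, the term with index $t_0+k$ is at most $h^24^{-k}(k+2)$.

\end{document}
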